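# THE EXACT ORDER OF COMPLEXITY OF THE GRADIENT DESCENT METHOD GDQN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stanimirović, Miladinović and Djordjević proved that their method GDQN converges linearly on uniformly convex functions. We determine its worst-case iteration complexity, up to factors that depend only on the backtracking ratio. Let $\kappa\ge2$ be the condition number and $\sigma\in(0,1/2)$ the Armijo parameter. In the worst case over all dimensions, the number of iterations needed to reduce the error by a factor $\varepsilon\le 1/2$ has the exact order

$$\kappa\,\ln\Big(2+\min\Big\{\kappa,\frac1{\sigma\ln^3\kappa}\Big\}\Big)\ln\frac1\varepsilon .$$

*Key words and phrases.* Gradient descent methods, backtracking line search, convergence rate, worst-case complexity.

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is twice continuously differentiable and, for some $0<m\le M$,

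$$m\|y\|^2\le y^T\nabla^2f(x)y\le M\|y\|^2,\quad \forall\,x,y\in\mathbb R^n. \tag{1.2}$$

The minimizer is denoted by $x^*$. For a sequence of iterates $x_k$ we write

$$g_k=\nabla f(x_k),\qquad \Delta_k=f(x_k)-f(x^*),\qquad \kappa=M/m .$$

A gradient method has the form $x_{k+1}=x_k-\alpha_kg_k$. The backtracking line search [2] obtains $\alpha_k$ from a trial step as follows.

**Algorithm 1.1** Backtracking.

Require: a trial step $\tau_k>0$ and numbers $0<\sigma<1/2$, $0<\beta<1$.

1. Put $\alpha=\tau_k$.
2. As long as $f(x_k-\alpha g_k)>f(x_k)-\sigma\alpha\|g_k\|^2$, replace $\alpha$ by $\beta\alpha$.
3. Return $\alpha_k=\alpha$.

In practice $\sigma$ is very small. The values given in [9] are $\sigma=10^{-4}$ and $\beta=0.8$. A useful rate of convergence must therefore describe the dependence on $\sigma$ as well as on $\kappa$. We find this joint dependence for the method GDQN of [9].

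Section 2 reviews earlier bounds and states the result. Section 3 describes the method and gives an explicit estimate. The upper bound is proved in Section 4, and functions that attain it are constructed in Section 5.

## 2 Motivation

GDQN replaces the Hessian by $\gamma_kI$ and uses $\tau_k=1/\gamma_k$ as the trial step. The same iteration appears in [8] and is also called the SM method. The scalar $\gamma_k$ comes from quadratic interpolation of function values, as in the earlier work of Dai, Yuan and Yuan [4]. On quadratics it gives the step of Barzilai and Borwein [3].

The main result of [9], Theorem 4.1, states that GDQN converges at least linearly. Its proof gives

$$\Delta_{k+1}\le\big(1-2\sigma(1-\sigma)\beta\kappa^{-2}\big)\Delta_k .$$

A standard argument improves $\kappa^{-2}$ to $\kappa^{-1}$. For a step at which backtracking occurs, Tan, Varvitsiotis and Tan [10] obtain the factor $1-4\sigma(1-\sigma)\beta/\kappa$. Such estimates lead to $O(\sigma^{-1}\kappa\ln(1/\varepsilon))$ iterations, which is the best published global bound for GDQN that we know.

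Exact line search has the sharp factor $((\kappa-1)/(\kappa+1))^2$ by [5], so it needs about $\frac14\kappa\ln(1/\varepsilon)$ iterations. Yang and Yuan [12] recently showed that the Barzilai–Borwein method has the same asymptotic factor, on quadratics and locally on nonlinear problems. Their method has no line search, and their result is not a global bound on the class (1.2).

Let $N(\kappa,\sigma,\varepsilon)$ be the least $k$ such that GDQN satisfies $\Delta_k\le\varepsilon\Delta_0$ for every dimension $n$, every starting point and every $f$ satisfying (1.2) with $M/m=\kappa$. Put

$$\Lambda=\min\Big\{\kappa,\frac1{\sigma\ln^3\kappa}\Big\},\qquad \Phi=\ln(2+\Lambda).$$

Theorems 4.1 and 5.1 show that for all $\kappa\ge2$, $0<\sigma<1/2$ and $0<\varepsilon\le1/2$,

$$c\,\kappa\,\Phi\ln(1/\varepsilon)\le N(\kappa,\sigma,\varepsilon)\le C\,\kappa\,\Phi\ln(1/\varepsilon). \tag{2.1}$$

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\beta$. Three consequences follow.

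**(I)** The factor $1/\sigma$ in the known bound can be replaced by $\ln(1/\sigma)$. No function of $\sigma$ of smaller order works for all $\kappa$.

**(II)** GDQN has the same order of complexity as exact line search if and only if $\sigma\ln^3\kappa$ is bounded away from zero.

**(III)** For $\sigma\le1/\kappa$ the complexity has order $\kappa\ln\kappa\,\ln(1/\varepsilon)$.

## 3 Gradient descent method

Let

$$r_k=\frac{f(x_k)-f(x_{k+1})}{\alpha_k\|g_k\|^2}.$$

In this notation, formula (3.5) of [9] reads

$$\gamma_{k+1}=\frac{2(1-r_k)}{\alpha_k}. \tag{3.1}$$

By Taylor's theorem $\gamma_{k+1}\in[m,M]$, so the safeguards of [9] against negative values are never used.

**Algorithm 3.1** GDQN.

1. Choose $x_0$ and put $\gamma_0=1$, $k=0$.
2. Stop if $g_k=0$. Otherwise find $\alpha_k$ by Algorithm 1.1 with $\tau_k=1/\gamma_k$.
3. Put $x_{k+1}=x_k-\alpha_kg_k$, compute $\gamma_{k+1}$ from (3.1), increase $k$ and return to Step 2.

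If the method stops, all later iterates are taken to be $x^*$. Multiplying $f$ and $\gamma_0$ by the same positive number leaves the iterates unchanged. It is therefore equivalent to assume that

$$M=1,\qquad m=1/\kappa,\qquad \tau_0>0\ \text{is arbitrary},$$

and we do so from now on.

**Proposition 3.1.** *We have $\|g_k\|^2\ge2\Delta_k/\kappa$ and $2\Delta_k\le\|x_k-x^*\|^2\le2\kappa\Delta_k$. Moreover, with $a_*=\min\{1,2\beta(1-\sigma)\}\ge\beta$, every step with $k\ge1$ satisfies*

$$a_*\le\alpha_k\le\kappa,\qquad \sigma\le r_k<1,\qquad \Delta_{k+1}\le(1-2r_k\alpha_k/\kappa)\Delta_k. \tag{3.2}$$

*Proof.* The first inequalities are standard [7]. For $k\ge1$ the trial step lies in $[1,\kappa]$. Since $f(x_k-\alpha g_k)\le f(x_k)-\alpha(1-\alpha/2)\|g_k\|^2$, every $\alpha\le2(1-\sigma)$ is accepted. This gives the bounds on $\alpha_k$. The remaining statements follow from the line search test, (3.1) and the definition of $r_k$. □

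By (3.1), a step with small $r_k$ nearly halves the next trial step. Many such steps can occur in succession only if they begin with a long one. The next lemma makes this precise.

**Lemma 3.1.** *Let $A\ge1$, $\Gamma=\log_2(2A/a_*)$, $1\le p\le q$ and $\Delta_q>0$. Then*

$$q-p\le\Gamma-1+\frac{\Gamma+1}{a_*}\sum_{p\le k<q}r_k\alpha_k+\#\{k:\ p\le k<q,\ \alpha_k>A\}. \tag{3.3}$$

*Proof.* Put $\phi_k=\log_2\min\{\alpha_k,A\}$. If $\alpha_k>A$, then $1+\phi_{k+1}-\phi_k\le1$. Otherwise (3.1) and (3.2) give

$$1+\phi_{k+1}-\phi_k\le\min\{-\log_2(1-r_k),\Gamma\}\le\frac{\Gamma r_k}{1-2^{-\Gamma}}\le\frac{\Gamma+1}{a_*}\,r_k\alpha_k .$$

The second inequality uses convexity of $-\log_2(1-r)$. The third uses $2^\Gamma\ge\Gamma+1$ and $\alpha_k\ge a_*$. It remains to sum over $k$ and observe that $\phi_p-\phi_q\le\Gamma-1$. □

**Corollary 3.1.** *With $\Gamma=\log_2(2\min\{\kappa,1/\sigma\}/a_*)$,*

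$$N(\kappa,\sigma,\varepsilon)\le\frac{\Gamma+2}{2a_*}\,\kappa\ln\frac1\varepsilon+\Gamma+1 .$$

*Proof.* Take $p=1$ and $A=\min\{\kappa,1/\sigma\}$. Any step with $\alpha_k>A$ has $r_k\alpha_k>1$. If $\Delta_q>\varepsilon\Delta_0$, then $\sum_{1\le k<q}r_k\alpha_k\le\frac\kappa2\ln(1/\varepsilon)$ by (3.2). Now (3.3) bounds $q$. □

For $\sigma=10^{-4}$ and $\beta=0.8$ this gives $8.2\,\kappa\ln(1/\varepsilon)+16$ iterations. Using only $r_k\ge\sigma$ in (3.2) gives $5000\,\kappa\ln(1/\varepsilon)$.

## 4 Convergence of algorithm GDQN

To reach the exact order we need a better bound on the number of long steps. Write $d_k=\Delta_k-\Delta_{k+1}\ge0$ and $z_k=\alpha_k\|g_k\|$.

**Lemma 4.1.** *Let $I=\{i,\dots,l\}$ and $0<w_*\le w_i\le\dots\le w_l$. Then*

$$2\Big(w_*\Delta_i-\sum_{j\in I}w_jd_j\Big)\sum_{j\in I}w_j\alpha_j\le w_*^2\|x_i-x^*\|^2+\sum_{j\in I}w_j^2z_j^2. \tag{4.1}$$

*Proof.* Put $\xi_i=w_*(x^*-x_i)$ and $\xi_{j+1}=\xi_j+w_j\alpha_jg_j$. With $w_{i-1}=w_*$, summation by parts gives

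$$\xi_j=w_*(x^*-x_j)+\sum_{i\le k<j}(w_k-w_{k-1})(x_k-x_j).$$

The coefficients are nonnegative, so convexity yields

$$g_j^T\xi_j\le-w_*\Delta_j+\sum_{i\le k<j}(w_k-w_{k-1})(\Delta_k-\Delta_j)=-w_*\Delta_i+\sum_{i\le k<j}w_kd_k .$$

Insert this into $\|\xi_{j+1}\|^2=\|\xi_j\|^2+2w_j\alpha_jg_j^T\xi_j+w_j^2z_j^2$ and sum over $I$. □

Lemma 4.1 is a form of the weighted subgradient inequality of Zamani and Glineur [13]. We apply it with weights adapted to the trajectory.

A *stage* is a range of indices $p\le k<q$ with $p\ge1$ and $\Delta_q\ge\Delta_p/2>0$. For a given stage put

$$S(\lambda)=\sum_{p\le k<q}\min\{\alpha_k,\lambda\}.$$

Replacing $f(x)$ by $u^{-2}f(ux)$ and $x_0$ by $x_0/u$ does not change the steps $\alpha_k$. We may thus assume $\Delta_p=\kappa$. Within the stage we then have

$$\Delta_k\ge\frac\kappa2,\quad \|g_k\|\ge1,\quad \|x_k-x^*\|^2\le2\kappa^2,\quad \sum d_k\le\frac\kappa2,\quad \sum\alpha_k\|g_k\|^2\le\frac\kappa\sigma. \tag{4.2}$$

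In particular, $S(\lambda)\le\kappa/\sigma$ for every $\lambda$.

**Lemma 4.2.** *Let $1\le\lambda<\lambda'\le\sqrt\kappa$ and $\nu=\ln(\lambda'/\lambda)$. If $S(\lambda)\ge600\kappa$, then*

$$S(\lambda)\le10^6\,\nu^{-3/2}\sqrt{\kappa S(\lambda')/\sigma}. \tag{4.3}$$

*Proof.* For $\nu\le10^4$ this follows from $S(\lambda)\le\min\{S(\lambda'),\kappa/\sigma\}$. Let $\nu>10^4$ and put

$$S=S(\lambda),\qquad \theta=\sqrt\nu/100>1,\qquad s_1=\lambda'/\theta,\qquad Z=\sum_{p\le k<q}\min\{z_k,\lambda'\}.$$

By (4.2) and the Cauchy–Schwarz inequality,

$$Z\le\sum\min\{\alpha_k,\lambda'\}\|g_k\|\le\sqrt{\kappa S(\lambda')/\sigma}.$$

It therefore suffices to derive a contradiction from the assumption $Z\le\nu^{3/2}S/9600$.

Let $T_j=\sum_{p\le k<j}\min\{\alpha_k,\lambda\}$, so that the intervals $[T_j,T_{j+1})$ partition $[0,S)$. For $t\in[S/2,S]$ and $s\in[\lambda,s_1]$, let $W(t,s)$ be the set of indices $j$ of the stage with $t-2s\le T_j<t$. Call $s$ *good for $t$* if

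$$\sum_{j\in W(t,s)}z_j^2\le\theta^2s^2,$$

and *bad* otherwise. Let $E(t)$ be the measure of the bad set with respect to $ds/s$.

The indicator of the bad set is at most $\sum_{j\in W(t,s)}\min\{1,z_j^2/(\theta s)^2\}$. A fixed $j$ belongs to $W(t,s)$ for a set of $t$ of length at most $2s$. Hence

$$\int_{S/2}^SE(t)\,dt\le2\sum_j\int_0^{s_1}\min\Big\{1,\frac{z_j^2}{\theta^2s^2}\Big\}\,ds\le\frac{4Z}\theta .$$

Similarly, the function

$$U(t)=\sum_{j\in W(t,s_1)}\frac{d_j}{\theta\max\{t-T_j,\lambda\}}$$

has integral at most $\frac\kappa{2\theta}(1+\ln(2s_1/\lambda))\le\nu\kappa/\theta$. By Markov's inequality there is a $t$ at which neither function exceeds three times its mean. For this $t$,

$$E(t)\le\frac{24Z}{\theta S}\le\frac\nu4,\qquad U(t)\le\frac{6\nu\kappa}{\theta S}\le\sqrt\nu .$$

Since $\ln(s_1/\lambda)=\nu-\ln\theta\ge3\nu/4$, the good set has measure at least $\nu/2$.

Let $I$ be the largest of the nested sets $W(t,s)$ with $s$ good. For $j\in I$ put

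$$Q_j=\sum_{k\in I,\ k\ge j}z_k^2,\qquad w_j=\big(\theta^2\max\{t-T_j,\lambda\}^2+Q_j\big)^{-1/2},\qquad w_*=\frac{4\sqrt\nu}\kappa .$$

The weights are nondecreasing. We have $Q_j\le\lambda'^2$ and $w_j^{-2}\le5\lambda'^2\le5\kappa$. As $\kappa\ge e^{2\nu}\ge80\nu$, it follows that $w_j\ge w_*$. Furthermore,

$$\sum_Iw_jd_j\le U(t)\le\sqrt\nu,\qquad \sum_Iw_j^2z_j^2\le\sum_I\frac{z_j^2}{\lambda^2+Q_j}\le\ln\Big(1+\frac{\lambda'^2}{\lambda^2}\Big)\le3\nu .$$

Now let $s$ be good. Since $s\le\sqrt\kappa\le S/2$, the number $t-s$ lies in some interval $[T_j,T_{j+1})$. This interval has length at most $\lambda\le s$, so $j\in W(t,s)$ and $w_j\ge1/(\sqrt5\,\theta s)$. Its length is also at most $\alpha_j$. Integration over the good set gives

$$\sum_Iw_j\alpha_j\ge\frac{\nu}{2\sqrt5\,\theta}\ge20\sqrt\nu .$$

By (4.2), the left side of (4.1) is at least $2(2\sqrt\nu-\sqrt\nu)\cdot20\sqrt\nu=40\nu$. The right side is at most $32\nu+3\nu$, a contradiction. □

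**Lemma 4.3.** *For $\kappa\ge2$, every stage satisfies*

$$S(\kappa^{1/4})\le C\kappa\Big(1+\frac1{\sigma\ln^3\kappa}\Big).$$

*Proof.* We may assume $S(\kappa^{1/4})\ge600\kappa$. For $i\ge0$ put $\lambda_i=\kappa^{1/2-2^{-i}/4}$ and $y_i=\sigma S(\lambda_i)/\kappa\le1$. Lemma 4.2 applies to each pair $\lambda_i,\lambda_{i+1}$, with $\nu=2^{-i-3}\ln\kappa$. With an absolute constant $C_1$ it gives

$$y_i\le C_1\,2^{3i/2}(\ln\kappa)^{-3/2}\sqrt{y_{i+1}} .$$

Iterating, and using $\sum_{i\ge0}2^{-i}=\sum_{i\ge0}i2^{-i}=2$, we obtain $y_0\le8C_1^2(\ln\kappa)^{-3}$. □

**Theorem 4.1.** *Let $f$ satisfy (1.2) with $\kappa\ge2$, and let $0<\sigma<1/2$. For every starting point and every $k\ge0$, Algorithm GDQN satisfies*

$$\Delta_k\le2e^{-ck/(\kappa\Phi)}\Delta_0,\qquad \|x_k-x^*\|^2\le2\kappa\,e^{-ck/(\kappa\Phi)}\|x_0-x^*\|^2,$$

*where $c>0$ depends only on $\beta$. In particular, the upper bound in (2.1) holds.*

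*Proof.* Consider a stage and put $\omega=1+1/(\sigma\ln^3\kappa)$.

If $\omega\le\kappa^{1/4}$, take $A=\omega$. By Lemma 4.3, at most $S(\kappa^{1/4})/A\le C\kappa$ steps exceed $A$. If $\omega>\kappa^{1/4}$, take $A=\kappa$, so that no step exceeds $A$.

In both cases $\ln A\le4\Phi$. Also $\sum r_k\alpha_k\le\sum d_k\le\kappa/2$ by (4.2). Lemma 3.1 now shows that the stage has length $O(\kappa\Phi)$. Thus, for a suitable $C$, any $\lceil C\kappa\Phi\rceil$ consecutive iterations at least halve $\Delta_k$. This proves the first estimate, and the second follows from Proposition 3.1. □

## 5 Worst-case functions

We prescribe the points, gradients and values along a slow trajectory and then interpolate them. The following lemma is a smooth variant of the interpolation theorem of Taylor, Hendrickx and Glineur [11].

**Lemma 5.1.** *Let $0<m\le1/4$. Let a vector $g_P$ and a number $f_P$ be assigned to each of finitely many points $P$, and put*

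$$q_P(x)=f_P+g_P^T(x-P)+\tfrac m2\|x-P\|^2 .$$

*Suppose that every ordered pair with $q_P\ne q_Q$ satisfies*

$$f_Q-f_P+g_P^T(P-Q)>m\|P-Q\|^2+2\|g_P-g_Q\|^2. \tag{5.1}$$

*Then there is a $C^\infty$ function $f$ satisfying (1.2) with $M=1$ such that $f(P)=f_P$ and $\nabla f(P)=g_P$ for all $P$.*

*Proof.* The function $h_P=q_P-\frac m2\|\cdot\|^2$ is affine, with gradient $p_P=g_P-mP$. Put $L=1-m$ and

$$\psi=\max_P\Big(h_P+\frac{\|p_P\|^2}{2L}\Big),\qquad h(x)=\min_y\Big(\psi(y)+\frac L2\|x-y\|^2\Big).$$

The Moreau envelope $h$ is convex and has an $L$-Lipschitz gradient. At $y=Q-p_Q/L$, the term of $\psi$ indexed by $Q$ exceeds the term indexed by $P$ by

$$f_Q-q_P(Q)-\frac{\|p_P-p_Q\|^2}{2L}.$$

The subtracted fraction is at most $2\|g_P-g_Q\|^2+\frac m2\|P-Q\|^2$. By (5.1) the difference is therefore positive whenever $q_P\ne q_Q$.

Hence, for $x$ near $Q$, the minimum is attained at $y=x-p_Q/L$, and $h(x)=h_Q(x)$. Convolve $h$ with an even smooth probability density of sufficiently small support, and add $\frac m2\|x\|^2$. □

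**Theorem 5.1.** *For $\kappa\ge2$, $0<\sigma<1/2$ and $0<\varepsilon\le1/2$, there are a dimension $n$, a $C^\infty$ function satisfying (1.2) with $M/m=\kappa$, and a starting point for which GDQN needs at least $c\,\kappa\Phi\ln(1/\varepsilon)$ iterations to reach $\Delta_k\le\varepsilon\Delta_0$. The constant $c>0$ depends only on $\beta$.*

*Proof.* We begin with the classical zigzag example. Take the quadratic with Hessian $\operatorname{diag}(m,1)$, with $g_0=(1,1)^T$ and $\tau_0=2/(1+m)$. Then $\alpha_k=\tau_0$ and $r_k=1/2$ for all $k$, so

$$\Delta_k=\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2k}\Delta_0 .$$

At least $\frac18\kappa\ln(1/\varepsilon)$ iterations are needed. We may therefore assume that $\Lambda$ exceeds any given constant depending on $\beta$.

**Step 1. Parameters.** Let $A=2^h$ be the largest power of two with $A^5\le\Lambda$. Put

$$K=3000/\beta^2,\qquad B=A^3,\qquad b=2^HB,\qquad \rho=100\,b,$$

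where $H$ is the largest integer with $\rho\le\delta\kappa$. Here $\delta=\delta(\beta)<1$ is chosen sufficiently small, and then $A$ is assumed sufficiently large. The constants in $O(\cdot)$ below do not depend on $\delta$. We have

$$A\le2^H,\qquad \sigma H^3\le A^{-4},\qquad m\le A^{-5},\qquad \delta/200\le mb\le\delta. \tag{5.2}$$

**Step 2. Two kinds of moves.** Suppose the method is at $P$ with trial step $\tau$. A *tight step with bound $a$* uses the largest $\alpha\in\{\tau,\beta\tau,\beta^2\tau,\dots\}$ with $\alpha\le a$, and assigns the value $f_P-\sigma\alpha\|g_P\|^2$ to the point $P-\alpha g_P$.

The line search test then holds with equality. For any strictly convex interpolant all larger steps fail the test, so Algorithm 1.1 returns exactly $\alpha$. We have $\min\{\tau,\beta a\}\le\alpha\le a$, and the next trial step is $\alpha/(2(1-\sigma))\ge\alpha/2$.

The second move makes the trial step large. Let $X$ be a point with trial step $\tau\ge100$, let $Y\ne0$, and let $e'$ be a unit vector orthogonal to $Y$. A *restart along $Y$* consists of three steps.

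1. At $P_1=X$ assign the gradient $Y+10\|Y\|e'$ and make a tight step with bound $100/\beta$. Its size is some $s\in[100,100/\beta]$, and the next trial step is $s'=s/(2(1-\sigma))$.
2. At the new point $P_2$ assign the gradient $Y-10\|Y\|e'$. Make the step $s'$ and choose the next value so that $r=1/2$. The next trial step is again $s'$.
3. At the new point $P_3$ assign the gradient $Y$ and make the step $s'$. At its endpoint $P_4$ assign the value and gradient of $q_{P_3}$. Thus $g_{P_4}=(1-ms')Y$, and the next trial step is $1/m$.

The last two trial steps are accepted because they have $r\ge1/2$. The restart lowers the value by $O(\|Y\|^2)$.

We check (5.1) within a restart. In the limit $\sigma=m=0$, its left side divided by $s\|Y\|^2$ takes the following values.

| | $P=P_1$ | $P=P_2$ | $P=P_3,P_4$ |
|---|---|---|---|
| $Q=P_1$ | | 99 | 23.75 |
| $Q=P_2$ | 101 | | 24.75 |
| $Q=P_3,P_4$ | 26.25 | 25.25 | |

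The right side is at most $800\|Y\|^2$, and $s\ge100$. By continuity, uniformly in $s\in[100,100/\beta]$, these inequalities persist when $A$ is large. The pair $P_3,P_4$ needs no check because $q_{P_3}=q_{P_4}$.

**Step 3. One period of the trajectory.** Take a complete binary tree with leaves at level $1$ and root at level $H$. Below each leaf attach a path of $h$ nodes, all of level $0$. Number the nodes $1,\dots,J$ in post-order, so that each subtree is an interval ending at its root.

For a node $j$ of level $l$ put $b_j=2^lB$. Let

$$\eta_l=\max\{l^{-2},(H+1-l)^{-2},H^{-1}\},\qquad\text{so that}\quad\sum_{l=1}^H\eta_l\le5 .$$

Assign the following parameters.

| node $j$ | $a_j$ | $c_j$ | $\lambda_j$ |
|---|---|---|---|
| of level $l\ge1$ | $\eta_lb_j$ | $\eta_l^{1/2}$ | $K\eta_l^{-3/2}$ |
| number $i=0,\dots,h-1$ of a path, counted from below | $2^{-i}B$ | $1$ | $K2^i$ |

In both cases $a_jc_j\lambda_j=Kb_j$.

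Let $\mathcal S(j)$ be the set of nodes $\pi<j$ whose parent has number at least $j$. Their subtrees partition $\{1,\dots,j-1\}$. The set contains at most two nodes of each level and at most one of level $0$, so $\sum_{\pi\in\mathcal S(j)}c_\pi^2\le11$. With orthonormal vectors $v,e_j,e_j'$, define

$$Y_j=v+\sum_{\pi\in\mathcal S(j)}c_\pi e_\pi-\lambda_je_j .$$

Start at $X_1=\rho v$ with value $\rho/2$ and trial step $B$. Pass from $X_j$ to $X_{j+1}$ as follows.

- At level $0$, assign the gradient $Y_j$ and make a tight step with bound $a_j$.
- At a positive level, make a restart along $Y_j$ using $e_j'$, followed by a tight step with bound $a_j$.

The *points of node $j$* are $X_j$ in the first case and $P_1,\dots,P_4$ in the second.

At a positive level we have $\frac89B\le a_j\le1/m$, so the outgoing trial step is at least $\beta a_j/2\ge\beta B/3$. By induction, each path node $j$ receives a trial step of at least $\beta a_j/3$, and each restart receives one of at least $\beta A^2/3\ge100$. Consequently

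$$X_{j+1}=X_j-\theta_jY_j+O(\|Y_j\|)\,e_j',\qquad \beta a_j/3\le\theta_j\le2a_j, \tag{5.3}$$

where the last term is absent at level $0$.

The period ends with an extra node $J+1$, whose only point is $X_{J+1}$. Define $u>0$ by $f_{X_{J+1}}=u^2\rho/2$, and let $v'$ be a new unit vector orthogonal to all earlier ones. Make a tight step with bound $b$. Its size $\theta_{J+1}\in[\beta b/3,b]$ does not depend on the gradient, which we choose as

$$Y_{J+1}=(X_{J+1}-u\rho v')/\theta_{J+1}.$$

This step lands at $u\rho v'$. The next period is built in the same way from the inherited value and trial step. It uses $v'$ in place of $v$ and new vectors $e_j,e_j'$, and its lengths and gradients are multiplied by $u$. Below, each period is measured in its own units.

**Step 4. Estimates within a period.** By (5.3), the sum of the numbers $\theta_i$ over the subtree of $j$ is at most $12b_j$. Put $\ell_\pi=\theta_\pi\lambda_\pi$. Then

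$$1000\,b_\pi\le\beta Kb_\pi/3\le c_\pi\ell_\pi\le2Kb_\pi. \tag{5.4}$$

The coordinate $e_\pi^TX_j$ is zero for $j\le\pi$ and equals $\ell_\pi$ for $j=\pi+1$. Afterwards it decreases by $c_\pi\theta_j$ at each node $j$ with $\pi\in\mathcal S(j)$. All these nodes lie in the subtree of the parent of $\pi$. The total decrease is thus at most $24c_\pi b_\pi\le\ell_\pi/2$.

For $i<j$ write $T_{ij}=T_{ji}=\theta_i+\dots+\theta_{j-1}$. We claim that

$$Y_j^T(X_j-X_i)\ge T_{ij}+B\qquad(i\ne j,\ \ 1\le i,j\le J+1). \tag{5.5}$$

If $i>j$, the direction $v$ contributes $T_{ij}$, the directions $e_\pi$ with $\pi\in\mathcal S(j)$ contribute nonnegative amounts, and $e_j$ contributes at least $\lambda_j\ell_j/2\ge B$.

If $i<j\le J$, then $i$ lies in the subtree of some $\pi\in\mathcal S(j)$, and $T_{ij}\le24b_\pi$. The direction $e_\pi$ contributes at least $c_\pi\ell_\pi/2\ge500b_\pi$. All other directions together contribute at least $-12T_{ij}$. This gives (5.5).

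If $j=J+1$, then $\theta_jY_j^T(X_j-X_i)=X_j^T(X_j-X_i)$. The direction $e_J$ contributes $\ell_J^2\ge333Kb^2$, and $v$ contributes at least $-12\rho b\ge-Kb^2$. By (5.4), the directions $e_\pi$ with $\pi\in\mathcal S(i)$ contribute at least $-48K\sum b_\pi^2\ge-32Kb^2$. The remaining contributions are nonnegative. Since $\theta_j\le b$ and $T_{ij}\le12b$, the claim follows.

Next we bound distances. At level $l\ge1$,

$$a_j\lambda_j^2\le K^2(H+1-l)^4\,2^{l-H}b=O(b).$$

At level $0$ we have $a_j\lambda_j^2\le K^2AB=O(b)$. Hence (5.3) and orthogonality give

$$\|X_i-X_j\|^2=O(bT_{ij}),\qquad \|X_j\|=O(b),\qquad \|Y_{J+1}\|=O(1). \tag{5.6}$$

A node of level $l\ge1$ has $\|Y_j\|^2=O(l^6)=O(\theta_j/B)$. If $l\ge2$, its predecessor has level $l-1$, so also $\|Y_j\|^2=O(\theta_{j-1}/B)$. Nodes of levels $0$ and $1$ have $\|Y_j\|^2=O(A^2)=O(B/A)$. Moreover, $\sigma\|Y_j\|^2=O(\sigma(H^3+A^2))=O(1/A)$ by (5.2), so node $j$ lowers the value by $O(\theta_j/A)$. It follows that, for $i\ne j$,

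$$\|Y_i\|^2+\|Y_j\|^2+|f_{X_i}-f_{X_j}|=O\big((T_{ij}+B)/A\big). \tag{5.7}$$

Finally, we add up the decreases in the restarts and in the other tight steps. Since $\sum_l\eta_l^{-2}\le H^3$, the total decrease in one period is

$$O\Big(\sum_{l=1}^H2^{H-l}l^6\Big)+O\Big(\sigma2^HB\Big(A+\sum_{l=1}^H\eta_l^{-2}\Big)\Big)=O(2^H)=O(\rho/B). \tag{5.8}$$

By the choice of $u$, all values in every period therefore lie in $[0.4\rho,0.5\rho]$.

**Step 5. Interpolation.** Take finitely many periods, and add the origin with value $0$ and gradient $0$. Pairs within one node were treated in Step 2.

Let $P$ and $Q$ belong to different nodes $j$ and $i$ of the same period. The points of node $j$ lie within $O(\|Y_j\|)$ of $X_j$, and their values lie within $O(\|Y_j\|^2)$ of $f_{X_j}$. In a restart, $g_P=(1-O(m))Y_j+O(\|Y_j\|)e_j'$, and the $e_j'$-coordinate of every point is $O(\|Y_j\|)$. Otherwise $g_P=Y_j$.

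By (5.5) and (5.7), the left side of (5.1) is therefore at least $(1-O(1/A))(T_{ij}+B)$. By (5.2), (5.6) and (5.7), the right side is $O(\delta+1/A)(T_{ij}+B)$. Thus (5.1) holds for small $\delta$ and large $A$.

For the remaining pairs put $R(P)=2m\|P\|^2+4\|g_P\|^2$. Every point of a period has $R(P)=O(\delta+1/A)\rho\le0.1\rho$. We also have $Y_j^TX_j\ge\rho-12b=0.88\rho$ for $j\le J$, and $Y_{J+1}^TX_{J+1}\ge\|X_{J+1}\|^2/b\ge\rho$. Hence $g_P^TP\ge0.8\rho$, and

$$f_P>R(P),\qquad g_P^TP-f_P>R(P). \tag{5.9}$$

These inequalities do not depend on the units. They give (5.1) when one of the two points is the origin.

Suppose that $P$ and $Q$ lie in different periods. Then $g_P^TQ=0$, unless $P$ is the last point of the period just before that of $Q$. In that case $g_P^TQ<0$, because the $v'$-coordinates of $g_P$ and $Q$ have opposite signs. By (5.9), the left side of (5.1) exceeds $R(P)+R(Q)$, which bounds the right side.

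Lemma 5.1 now provides a $C^\infty$ function satisfying (1.2), with minimum value $0$ at the origin. By Step 2, GDQN follows the prescribed trajectory on this function.

**Step 6. Counting iterations.** Each period contains at least $2^{H-1}h$ iterations. By (5.8), it lowers $\ln f$ by $O(1/B)$. Since $B$ is large and $\varepsilon\le1/2$, at least $cB\ln(1/\varepsilon)$ full periods pass before the error falls to $\varepsilon\Delta_0$. We include that many periods, and one more, in Step 5. The number of iterations is then at least

$$\tfrac12\,c\,b\,h\ln(1/\varepsilon).$$

As $b\ge\delta\kappa/200$ and $h=\lfloor\frac15\log_2\Lambda\rfloor$, the theorem follows. □

The use of a new orthogonal direction at each step goes back to Nemirovski and Yudin [6]. Binary recursive patterns of long steps are used by Altschuler and Parrilo [1] to accelerate gradient descent.

## 6 Conclusion

Theorems 4.1 and 5.1 replace the linear convergence statement of [9] by the two-sided estimate (2.1), which holds for all $\kappa\ge2$ and $0<\sigma<1/2$. A small Armijo parameter costs GDQN at most a logarithmic factor. That factor is unbounded exactly when $\kappa$ is large and $\sigma\ln^3\kappa$ is small.

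Apart from Corollary 3.1, we have made no attempt to obtain good constants. The functions of Section 5 use a dimension that grows with the number of iterations, and we do not know whether the logarithmic loss can occur in a fixed dimension.
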